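# A Short Convergence Proof for Wide Probabilistic Neural Networks: Rounding Features to the Limiting Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main convergence theorem of Huang et al. (2023) says that gradient flow drives the squared training error of a wide, deep probabilistic network to zero at a linear rate. It concerns the layerwise averaged network, trained without the KL term. We give a short proof, in the normalization that their own argument uses. The idea is to round the features of each layer to a matrix whose Gram matrix is exactly the infinite-width kernel. One recursion then controls both the randomness of initialization and the movement of the weights. For bounded data, a Lipschitz and continuously differentiable activation, and a limiting kernel with least eigenvalue $\lambda_0>0$, we obtain the same rate with probability $1-\delta$ at width $2^{O(L)}n^2(n+\log(1/\delta))/\lambda_0^2$. Here $L$ is the depth and $n$ the sample size. The original width condition, which contains $n^4/\lambda_0^4$ and $n/\delta$, implies this one.

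## 1 Introduction

Deep PAC-Bayesian learning trains the means and variances of a network with Gaussian weights. Huang et al. (2023) begin their analysis of it with a convergence theorem (their Theorem 4.2). For a Lipschitz, smooth activation, the training error decays as $e^{-\lambda_0t}$ with probability $1-\delta$, provided that

$$m=\Omega\left(2^{O(L)}\max\left\{\frac{n^2\log(Ln/\delta)}{\lambda_0^2},\ \frac n\delta,\ \frac{n^4}{\lambda_0^4}\right\}\right).\tag{1}$$

Their proof, modelled on Du et al. (2019), has six lemmas. It passes through the layers separately to bound the norms of the features, the deviation of the initial kernel, the movement of the features, and the backpropagated gradients. The second pass is the delicate one. Each layer receives a random Gram matrix, so one must work out how a Gaussian expectation responds to a change in its covariance. This suggests a question:

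*Q: Can the trained network be compared with the infinite-width kernel directly?*

We show that it can. Our contributions are the following.

- We construct reference features whose Gram matrices equal the limiting kernels exactly. Concentration is applied only to layers that receive these features, so no covariance is ever perturbed.
- We compare the true and reference features by one recursion, valid on a whole ball of mean and variance weights. This replaces the separate analyses of initialization and training.
- We recover the theorem with its full rate, a weaker width condition, and no Lipschitz assumption on $\sigma'$. The proof cites only two textbook Gaussian tail bounds.

## 2 Related Work

**Short convergence proofs.** The simplest earlier argument we know for deep networks is that of Nguyen (2021), for deterministic ReLU networks. It tracks only the least singular value of the last hidden layer, and we do the same. Upper bounds on gradients can be avoided by the Łojasiewicz path-length argument; see Oymak & Soltanolkotabi (2019) and, for the form we use, Chatterjee (2022). Our Step 3 is that argument.

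These ideas shorten the training analysis, but they need the initial singular value as an input. To reach a rate in terms of the limiting kernel, one must still add an initialization analysis such as that of Du et al. (2019), with its norm estimates and covariance perturbation. In our proof, the Lipschitz recursion that training already requires also carries the initialization error. The only addition is a lemma about a single layer. Cubic widths are already known for deterministic networks (Huang & Yau, 2020; Nguyen, 2021), and we do not claim that our width is optimal.

**Gaussian approximation at initialization.** The closest idea to our rounding is due to Basteri & Trevisan (2022). They bound the Wasserstein distance from an untrained network to its Gaussian limit by giving each layer an ideal input and comparing square roots of covariances. We make the ideal input a matrix built from the network's own weights. The comparison then holds for individual realizations and survives a change of parameters. The distance we round in is the Bures–Wasserstein distance (Bhatia et al., 2019). Inequality (8) is a form of the inequality of Powers & Størmer (1970), and we include its proof.

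## 3 Preliminary

**Notation.** We write $\|\cdot\|_2$ for the spectral norm. The norm $\|\cdot\|$ is the Euclidean norm of all entries of a vector, a matrix, or a tuple of matrices. The entrywise product is $\odot$, and $\mathbf 1$ is an all-ones matrix.

### 3.1 Deep probabilistic neural network

A layer of width $m$ has parameters $\mathbf w=(\mathbf M,\mathbf S)$, its mean and variance weights. Its random weight matrix is $\mathbf M+\mathbf S\odot\boldsymbol\xi$, where $\boldsymbol\xi$ has independent $\mathcal N(0,1)$ entries. The averaged layer acts on a matrix with one column per sample:

$$\Phi_{\mathbf w}(\mathbf F)=\frac1{\sqrt m}\,\mathbb E_{\boldsymbol\xi}\,\sigma\big((\mathbf M+\mathbf S\odot\boldsymbol\xi)\mathbf F\big).$$

Fix a depth $L\ge2$, inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and labels $\mathbf y\in\mathbb R^n$. Let $\mathbf F^{(l)}$ be the input to layer $l$, and let $\mathbf a\in\mathbb R^m$ be the mean output weights:

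$$\mathbf F^{(1)}=[\mathbf x_1,\dots,\mathbf x_n],\qquad \mathbf F^{(l+1)}=\Phi_{\mathbf w^{(l)}}(\mathbf F^{(l)})\quad(1\le l<L),\qquad \hat{\mathbf f}=(\mathbf F^{(L)})^\top\mathbf a.\tag{2}$$

The vector $\boldsymbol\theta$ collects all mean and variance weights. At the initial point $\boldsymbol\theta_0$, the mean weights are independent $\mathcal N(0,c^2)$ and every variance weight equals $s\ge0$. In the notation of Huang et al., $c=c_\mu$ and $s=c_\sigma^2$.

With residual $\mathbf r=\hat{\mathbf f}-\mathbf y$, the training error is $\underline R_{\mathcal S}=\frac1{2n}\|\mathbf r\|^2$. All parameters follow the flow

$$\dot{\boldsymbol\theta}=-\nabla\mathcal L(\boldsymbol\theta),\qquad \mathcal L=\tfrac12\|\mathbf r\|^2=n\underline R_{\mathcal S},\qquad\boldsymbol\theta(0)=\boldsymbol\theta_0.\tag{3}$$

**Conventions.** The main text and the proof of Huang et al. differ in a few places. We follow the proof.

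- The loss that decays is $\underline R_{\mathcal S}$, not the Gibbs risk, and time is scaled as in (3). Both are as in the proof of their Lemma A.7. For the flow of $\underline R_{\mathcal S}$ with learning rate $\eta$, replace $t$ by $\eta t/n$.
- The output carries no second factor $m^{-1/2}$, and $\mathbf K_\infty^{(L)}$ is the limiting Gram matrix of the features entering layer $L$. Both are as in their Equation (22) and Lemma A.3.
- The noise is averaged layer by layer, as in their Section 5.1 and in the kernel of their theorem.

Appendix B shows that the other readings of the loss, time scale, output scale and averaging each make the statement false.

### 3.2 Limiting kernel

Set $\mathbf K_\infty^{(1)}=(\mathbf F^{(1)})^\top\mathbf F^{(1)}$. Given $\mathbf K=\mathbf K_\infty^{(l)}$, draw $\mathbf g\sim\mathcal N(\mathbf 0,c^2\mathbf K)$ and define

$$v_i^{(l)}=\mathbb E_{Z\sim\mathcal N(0,1)}\,\sigma\big(g_i+s\sqrt{K_{ii}}\,Z\big),\qquad \mathbf K_\infty^{(l+1)}=\mathbb E\,\mathbf v^{(l)}(\mathbf v^{(l)})^\top.\tag{4}$$

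Huang et al. define the kernel as the limit of the initial Gram matrices as $m\to\infty$. Our proof also shows that the two definitions agree (Remark A.4).

### 3.3 Gaussian tail bounds

Let $\mathbf M$ have independent $\mathcal N(0,c^2)$ entries.

**(G1)** If $\psi$ is $\ell$-Lipschitz for $\|\cdot\|$ and $u>0$, then $\mathbb P\big(\psi(\mathbf M)>\mathbb E\psi(\mathbf M)+c\ell u\big)\le e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

**(G2)** If $\mathbf M$ is $m\times m$, then $\mathbb P\big(\|\mathbf M\|_2>3c\sqrt m\big)\le e^{-m/2}$ (Davidson & Szarek, 2001, Theorem II.13).

## 4 Main Theoretical Result

**Theorem 4.1** (Convergence at large width). *Let $\sigma$ be $H$-Lipschitz and continuously differentiable, let $\|\mathbf x_i\|\le B$ and $|y_i|\le B$ for all $i$, and suppose that $\lambda_0=\lambda_{\min}(\mathbf K_\infty^{(L)})>0$. Put*

$$b=2+B+|\sigma(0)|+c+H(1+3c+s).$$

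*Let $\delta\in(0,1)$ and*

$$m\ \ge\ \big(8Lb^{L+1}\big)^4\,\frac{n^2}{\lambda_0^2}\Big(n+\log\frac{2L}\delta\Big).\tag{5}$$

*Then, with probability at least $1-\delta$ over $\boldsymbol\theta_0$, every maximal solution of (3) for the network (2) exists for all $t\ge0$ and satisfies*

$$\underline R_{\mathcal S}(t)\le e^{-\lambda_0t}\,\underline R_{\mathcal S}(0).$$

By dominated convergence $\mathcal L$ is $C^1$, so solutions exist. If $\sigma'$ is Lipschitz, as Huang et al. assume, then $\nabla\mathcal L$ is locally Lipschitz and the solution is unique. Bounded data is implicit in their Lemmas A.2 and A.7.

Theorem 4.1 contains their Theorem 4.2. The prefactor in (5) is $2^{O(L)}$, and (6) below gives $\lambda_0\le b^{2L}$. Hence

$$\frac{n^3}{\lambda_0^2}\le b^{4L}\frac{n^4}{\lambda_0^4},\qquad \log\frac{2L}\delta\le2\log\frac{Ln}\delta,$$

so (1) implies (5). Their appendix restates the theorem with $n^5\log(2/\delta)^{10}/\lambda_0^2$ in place of $n^4/\lambda_0^4$. That condition implies (5) as well.

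## 5 Proof Sketch

If the input of a freshly initialized layer has Gram matrix exactly $\mathbf K_\infty^{(l)}$, then its output has independent rows and expected Gram matrix exactly $\mathbf K_\infty^{(l+1)}$. The proof builds on this in three steps.

**Step 1.** Round that output to the nearest matrix with Gram matrix $\mathbf K_\infty^{(l+1)}$, and show that the rounding error is small.

**Step 2.** Round at every layer to obtain a matrix $\mathbf G^{(L)}$, whose least singular value is $\sqrt{\lambda_0}$ by construction. Show that $\mathbf F^{(L)}(\boldsymbol\theta)$ is close to it for all $\boldsymbol\theta$ in a ball around $\boldsymbol\theta_0$.

**Step 3.** Deduce that the loss decays inside the ball, and that the trajectory is too short to leave it.

Appendix A gives the complete proof.

## 6 Conclusion and Discussion

Rounding to the limiting kernel lets us treat finite width and training as two perturbations of the same reference features. One Lipschitz lemma gives the concentration of the rounding error, its propagation through the layers, and stability during training. It also covers the motion of the variance weights, which Lemmas A.4–A.6 of Huang et al. do not bound. We have not revisited their subsequent results on the KL-regularized objective and on generalization.

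## A Proof of Theorem 4.1

Put $\rho_l=b^l\sqrt n$. The limiting objects (4) satisfy

$$\operatorname{tr}\mathbf K_\infty^{(l)}\le\rho_l^2,\qquad \mathbb E\|\mathbf v^{(l)}\|^4\le\rho_{l+1}^4.\tag{6}$$

The first bound holds at $l=1$ because $B\le b$. If it holds at $l$, then $\|\mathbf v^{(l)}\|\le|\sigma(0)|\sqrt n+H\|\mathbf g\|+Hs\rho_l$ and $\mathbb E\|\mathbf g\|^4\le3(c\rho_l)^4$, so Minkowski's inequality gives the second. The first then follows at $l+1$, since $\operatorname{tr}\mathbf K_\infty^{(l+1)}=\mathbb E\|\mathbf v^{(l)}\|^2$.

### A.1 Step 1. Rounding one layer

**Lemma A.1** (A layer is Lipschitz). *For all $\mathbf w,\mathbf w',\mathbf F,\mathbf G$, and every $\mathbf w_0$ of the form $(\mathbf M,s\mathbf 1)$,*

$$\text{(a)}\quad\|\Phi_{\mathbf w}(\mathbf F)-\Phi_{\mathbf w'}(\mathbf F)\|\le\frac H{\sqrt m}\|\mathbf w-\mathbf w'\|\,\|\mathbf F\|,$$

$$\text{(b)}\quad\|\Phi_{\mathbf w_0}(\mathbf F)-\Phi_{\mathbf w_0}(\mathbf G)\|\le H\Big(\frac{\|\mathbf M\|_2}{\sqrt m}+s\Big)\|\mathbf F-\mathbf G\|.$$

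**Lemma A.2** (Rounding). *Let $m\ge n$ and $u>0$. Fix $\mathbf G$ with $\mathbf G^\top\mathbf G=\mathbf K_\infty^{(l)}$, and let $\mathbf w_0=(\mathbf M,s\mathbf 1)$ be randomly initialized. Let $D$ be the distance from $\Phi_{\mathbf w_0}(\mathbf G)$ to the compact set*

$$\mathcal G_{l+1}=\{\mathbf Y\in\mathbb R^{m\times n}:\mathbf Y^\top\mathbf Y=\mathbf K_\infty^{(l+1)}\}.$$

*Then, with probability at least $1-e^{-u^2/2}$,*

$$D\le\rho_{l+1}\Big(\big(n/m\big)^{1/4}+u/\sqrt m\Big).\tag{7}$$

*Proof of Lemma A.1.* By Jensen's inequality and the Lipschitz property of $\sigma$, the square of each left side is at most $H^2/m$ times

$$\mathbb E_{\boldsymbol\xi}\|(\mathbf A+\mathbf C\odot\boldsymbol\xi)\mathbf Y\|^2=\|\mathbf A\mathbf Y\|^2+\sum_{j,k,i}C_{jk}^2Y_{ki}^2.$$

For (a), $(\mathbf A,\mathbf C)=\mathbf w-\mathbf w'$ and $\mathbf Y=\mathbf F$, and this is at most $(\|\mathbf A\|^2+\|\mathbf C\|^2)\|\mathbf Y\|^2$. For (b), $(\mathbf A,\mathbf C)=\mathbf w_0$ and $\mathbf Y=\mathbf F-\mathbf G$, and it is at most $(\|\mathbf M\|_2^2+ms^2)\|\mathbf Y\|^2$. □

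*Proof of Lemma A.2.* Write $\mathbf A=\Phi_{\mathbf w_0}(\mathbf G)$, $\mathbf P=\mathbf A^\top\mathbf A$ and $\mathbf Q=\mathbf K_\infty^{(l+1)}$. The rows of $\sqrt m\,\mathbf A$ are independent copies of $\mathbf v^{(l)}$. Thus $\mathbf P$ is an average of $m$ independent matrices with mean $\mathbf Q$, and by (6),

$$\mathbb E\|\mathbf P-\mathbf Q\|^2\le\frac1m\mathbb E\|\mathbf v^{(l)}\|^4\le\frac{\rho_{l+1}^4}m.$$

Since $m\ge n$, there is a polar decomposition $\mathbf A=\mathbf U\mathbf P^{1/2}$ with $\mathbf U^\top\mathbf U=\mathbf I_n$. The matrix $\mathbf U\mathbf Q^{1/2}$ lies in $\mathcal G_{l+1}$. Take orthonormal eigenbases $(\mathbf e_i)$ of $\mathbf P$ and $(\mathbf e_j')$ of $\mathbf Q$, with eigenvalues $p_i$ and $q_j$. The weights $\pi_{ij}=\langle\mathbf e_i,\mathbf e_j'\rangle^2$ sum to $n$, so by Cauchy–Schwarz,

$$D^2\le\|\mathbf P^{1/2}-\mathbf Q^{1/2}\|^2=\sum_{i,j}\pi_{ij}\big(\sqrt{p_i}-\sqrt{q_j}\big)^2\le\sum_{i,j}\pi_{ij}|p_i-q_j|\le\sqrt n\,\|\mathbf P-\mathbf Q\|.\tag{8}$$

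Hence $\mathbb ED\le(\mathbb ED^4)^{1/4}\le\rho_{l+1}(n/m)^{1/4}$. By Lemma A.1(a), $D$ is an $(H\rho_l/\sqrt m)$-Lipschitz function of $\mathbf M$. Since $cH\le b$, (G1) gives (7). □

### A.2 Step 2. One recursion for initialization and training

**Lemma A.3.** *Let $m\ge n$, $0<u\le\sqrt m$ and $0\le\tau\le\sqrt m$, and put $\varepsilon=(n/m)^{1/4}+(u+\tau)/\sqrt m$. With probability at least $1-2(L-1)e^{-u^2/2}$, there is $\mathbf G^{(L)}\in\mathcal G_L$ such that*

$$\|\mathbf F^{(L)}(\boldsymbol\theta)-\mathbf G^{(L)}\|\le L\rho_L\varepsilon\qquad\text{whenever }\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\tau.$$

*Proof of Lemma A.3.* Set $\mathbf G^{(1)}=\mathbf F^{(1)}$. Let $\mathbf G^{(l+1)}$ be the point of $\mathcal G_{l+1}$ nearest to $\Phi_{\mathbf w_0^{(l)}}(\mathbf G^{(l)})$, with ties broken lexicographically. The matrix $\mathbf G^{(l)}$ depends only on the initial weights of earlier layers, so Lemma A.2 applies conditionally on them. By (G2) and a union bound, with the stated probability, (7) holds for $1\le l<L$ and $\|\mathbf M_0^{(l)}\|_2\le3c\sqrt m$ for $2\le l<L$.

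On this event, take any $\boldsymbol\theta$ in the ball and put $\Delta_l=\|\mathbf F^{(l)}(\boldsymbol\theta)-\mathbf G^{(l)}\|$, so that $\Delta_1=0$. We pass from $\Phi_{\mathbf w^{(l)}}(\mathbf F^{(l)})$ to $\mathbf G^{(l+1)}$ in three moves: replace $\mathbf w^{(l)}$ by $\mathbf w_0^{(l)}$, replace $\mathbf F^{(l)}$ by $\mathbf G^{(l)}$, and round. Lemma A.1 and (7) give

$$\Delta_{l+1}\le\frac{H\tau}{\sqrt m}(\rho_l+\Delta_l)+H(3c+s)\Delta_l+\rho_{l+1}\Big(\big(n/m\big)^{1/4}+\frac u{\sqrt m}\Big)\le b\Delta_l+\rho_{l+1}\varepsilon.$$

For $l=1$ the second move changes nothing, so no bound on $\mathbf M_0^{(1)}$ is needed. Dividing by $\rho_{l+1}=b\rho_l$ gives $\Delta_{l+1}/\rho_{l+1}\le\Delta_l/\rho_l+\varepsilon$, and the claim follows. □

**Remark A.4.** Take $\tau=0$ and $u=m^{1/4}$. Lemma A.3 then shows that the initial Gram matrix $(\mathbf F^{(L)})^\top\mathbf F^{(L)}$ tends to $\mathbf K_\infty^{(L)}$ in probability as $m\to\infty$.

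### A.3 Step 3. Linear convergence

*Proof of Theorem 4.1.* Choose

$$u=\sqrt{2\log(2L/\delta)},\qquad\kappa=\rho_L/\sqrt{\lambda_0},\qquad\tau=6bu\kappa.$$

Here $u\ge1$, and $\kappa\ge1$ by (6). Condition (5) gives $m\ge(8L\kappa)^4(n+b^2u^2)$. Both $(n/m)^{1/4}$ and $(u+\tau)/\sqrt m$ are therefore at most $1/(8L\kappa)$. So Lemma A.3 applies, and on its event

$$\|\mathbf F^{(L)}(\boldsymbol\theta)-\mathbf G^{(L)}\|\le\tfrac14\sqrt{\lambda_0}\qquad\text{whenever }\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\tau.\tag{9}$$

Write $\mathbf F_0=\mathbf F^{(L)}(\boldsymbol\theta_0)$. Given the hidden layers, $\|\mathbf F_0^\top\mathbf a_0\|$ is $\|\mathbf F_0\|$-Lipschitz in $\mathbf a_0$ and has mean at most $c\|\mathbf F_0\|$. By (G1), it is at most $c(1+u)\|\mathbf F_0\|$ except with probability $e^{-u^2/2}$. This bound and (9) hold together with probability at least $1-2Le^{-u^2/2}=1-\delta$. Assume both. Then $\|\mathbf F_0\|\le2\rho_L$ and $\|\mathbf y\|\le\rho_L$, so

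$$\|\mathbf r(0)\|\le(4cu+1)\rho_L\le4bu\rho_L.$$

Put $\alpha=\frac34\sqrt{\lambda_0}$. The least singular value of $\mathbf G^{(L)}$ is $\sqrt{\lambda_0}$, so (9) gives, throughout the ball,

$$\|\nabla\mathcal L\|\ge\|\nabla_{\mathbf a}\mathcal L\|=\|\mathbf F^{(L)}\mathbf r\|\ge\alpha\|\mathbf r\|.$$

While the flow is in the ball and $\mathbf r\ne\mathbf 0$, it follows that

$$\frac d{dt}\|\mathbf r\|=-\frac{\|\nabla\mathcal L\|^2}{\|\mathbf r\|}\le-\alpha\|\dot{\boldsymbol\theta}\|.$$

If $\mathbf r$ reaches $\mathbf 0$, the flow is constant from then on. The length of the path before any exit is thus at most $\|\mathbf r(0)\|/\alpha\le\frac{16}3bu\kappa<\tau$. The flow therefore never reaches the boundary of the ball and, being bounded, exists for all time. Finally,

$$\frac{d\mathcal L}{dt}=-\|\nabla\mathcal L\|^2\le-2\alpha^2\mathcal L\le-\lambda_0\mathcal L.$$

Integrating and dividing by $n$ proves the theorem. □

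## B Why the Conventions Are Needed

This appendix is not used in the proof. A bound $\underline R_{\mathcal S}(t)\le e^{-\lambda_0t}\underline R_{\mathcal S}(0)$ forces the initial rate $-\frac d{dt}\log\underline R_{\mathcal S}\big|_{t=0}$ to be at least $\lambda_0$. In both examples all labels equal 1, so the initial residual is almost surely nonzero.

### B.1 Scaling and choice of loss

Take $L=2$, $\sigma(z)=z$, $c=1$, $s>0$, and $n\ge5$ orthonormal inputs forming the columns of $\mathbf X$. Then $\lambda_0=1$. The initial tangent kernel is $m^{-1}(\mathbf X^\top\mathbf M^\top\mathbf M\mathbf X+\|\mathbf a\|^2\mathbf I)$, which tends to $2\mathbf I$ in probability. So the initial rate under (3) tends to 4.

Under the unit-rate flow of $\underline R_{\mathcal S}$, the rate tends to $4/n<1$. With a second factor $m^{-1/2}$ in the output, it tends to 0. The bound fails in both cases.

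In this example the variance weights receive no gradient. The sampled output therefore has variance at least $s^4$ at all times, and the Gibbs risk cannot tend to zero.

### B.2 Order of averaging

For $L=2$, averaging layer by layer is the same as averaging the final output. For deeper networks, the layerwise kernel (4) need not bound the rate of the output-averaged network.

Take $L=3$, $n=d=1$, $x_1=1$, $c=1$ and $\sigma=2\sin$. Recursion (4) becomes $K\mapsto2e^{-s^2K}(1-e^{-2K})$, so $\lambda_0\ge e^{-s^2}$ for large $s$. The average of the final output is $\mathbb E_{\boldsymbol\xi}h$, where

$$h=\frac2{\sqrt m}\sum_ja_j\sin\big((\mathbf M\mathbf z)_j\big)\exp\Big(-\frac12\sum_kS_{jk}^2z_k^2\Big),\qquad z_k=\frac2{\sqrt m}\sin(\mu_k+\nu_k\xi_k).$$

Here $(\boldsymbol\mu,\boldsymbol\nu)$ and $(\mathbf M,\mathbf S)$ are the parameters of the two hidden layers.

At initialization, $\|\mathbf z\|\le2$, and $\|\mathbf a\|,\|\mathbf M\|_2\le3\sqrt m$ with probability tending to one. Put $E=e^{-s^2\|\mathbf z\|^2/2}$ and let $s\ge1$. Differentiation gives $\|\nabla_{(\mathbf a,\mathbf M,\mathbf S)}h\|=O(sE)$ and $\|\nabla_{\mathbf z}h\|=O(s^2\sqrt m\,E)$. By the chain rule and Cauchy–Schwarz in each coordinate,

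$$\|\nabla_{\boldsymbol\theta}\mathbb E_{\boldsymbol\xi}h\|^2\le Cs^4\,\mathbb E_{\boldsymbol\xi}e^{-s^2\|\mathbf z\|^2}$$

for an absolute constant $C$. By the law of large numbers, $\|\mathbf z\|^2\to2(1-e^{-2(1+s^2)})>3/2$. So, with probability tending to one, the initial rate $2\|\nabla_{\boldsymbol\theta}\mathbb E_{\boldsymbol\xi}h\|^2$ is at most $2Cs^4e^{-3s^2/2}$. For a large fixed $s$, this is less than $\lambda_0$.
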